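# How Many ReLU Neurons Does Insideness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The insideness problem asks which pixels of an image are enclosed by a digital Jordan curve. The feed-forward networks of Villalobos et al. solve it for all $N\times N$ images with $O(N^3)$ neurons. We study ReLU networks with a layer of local features, $h$ further hidden layers and skip connections. We solve the problem exactly with $O(N^2\lambda_h(N))$ neurons, where $\lambda_1(N)=N$, $\lambda_2(N)=\Theta(\log\log N)$, $\lambda_3(N)=\Theta(\log^*N)$, and so on along the inverse Ackermann hierarchy. For every fixed $h$, we prove that $N^2\lambda_h(N)^{1/2-o(1)}$ neurons are necessary, with arbitrary real weights. This lower bound still holds when a small constant fraction of the pixels, depending on $h$, may be mislabeled, and then its exponent $1/2$ is optimal. It follows that the least depth at which $O(N^2)$ neurons solve insideness exactly is the inverse Ackermann function of $N$, to within two layers.

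## 1 Introduction

Telling the inside of a closed curve from its outside is an elementary form of segmentation (Ullman, 1984). Villalobos et al. (2020) gave two networks that do so for an $M\times N$ image. Their Ray Network is feed-forward and has $O(CMN)$ neurons, where $C$ bounds how often a ray meets the curve. Their Coloring Network has $O(MN)$ neurons, but it is recurrent and runs for $MN$ steps. The later journal article (Villalobos et al., 2021) adds a network with dilated convolutions and logarithmic depth. Both feed-forward solutions use order $N^3$ neurons to handle all curves in an $N\times N$ image.

In this paper we replace the factor $C$ by $\log\log C$ with one more layer and by $\log^*C$ with two more. At inverse Ackermann depth $\alpha(C)$ the factor disappears. We also show that no choice of weights removes it at a fixed depth. The table gives the resulting numbers of neurons for all curves in an $N\times N$ image. Here $h$ counts the hidden ReLU layers after a layer of $3\times3$ features. In the first three rows, $\delta$ is any constant in $(0,2^{-3h-23}]$.

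| Depth $h$ | Exact solution, upper bound | Optimal size when $\delta N^2$ pixels may be wrong |
|---|---|---|
| 1 | $O(N^3)$ (Ray Network) | $N^{5/2+o(1)}$ |
| 2 | $O(N^2\log\log N)$ | $N^2(\log\log N)^{1/2+o(1)}$ |
| 3 | $O(N^2\log^*N)$ | $N^2(\log^*N)^{1/2+o(1)}$ |
| $\alpha(N)$ | $O(N^2)$ | $\Theta(N^2)$ |

The last column is also a lower bound for exact solutions.

Inverse Ackermann tradeoffs are classical for prefix and range products (Yao, 1982; Chandra et al., 1985; Alon & Schieber, 1987). Our construction adapts that idea to two dimensions, so that each ReLU layer gains a full level of the hierarchy.

The main contribution is the lower bound. The classical bounds for prefix problems (Chandra et al., 1983) count wires, whereas our neurons may have any number of connections. Gate bounds for a single parity (Kane & Williams, 2016; Zhou & Li, 2026) do not suffice either: one pixel costs only $O(N)$ neurons, and the question is how much different pixels can share. We show that a small network always has a spatial scale at which the curve can be substantially redrawn while almost no neuron turns on or off. Several such scales together are incompatible with insideness.

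## 2 Insideness

A *Jordan image* is a matrix $X\in\{0,1\}^{M\times N}$ whose 1-pixels avoid the border and form a single cycle, each having exactly two horizontal or vertical neighbors of value 1. We take $M\ge N$ and extend $X$ by zeros. As in Villalobos et al. (2020), the segmentation $S(X)$ is 1 outside the curve and 0 inside. Pixels on the curve are not evaluated.

The *complexity* of $X$ is $\max_m\sum_nX_{m,n}X_{m+1,n}$. This is the quantity bounded by $C$ in the Ray Network, and it never exceeds $N$.

**Definition 1.** A *network of depth $h$* has the following parts.

- Layer 0 consists of *features*. Each is an arbitrary real function of one $3\times3$ window of the image.
- Layers $1,\dots,h$ consist of hidden neurons. Each applies $[a]_+=\max(a,0)$ to its *pre-activation*, an affine function of the units in all earlier layers.
- There is one output neuron per pixel, whose pre-activation is affine in layers $0,\dots,h$. It reports "outside" when this pre-activation is positive.

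The *size* is the number of hidden and output neurons. The network is *$\delta$-accurate* if it mislabels at most $\delta MN$ pixels of each Jordan image under consideration.

The Ray Network has depth 1. Since pixels are features, our lower bound covers all ordinary ReLU networks with $h$ hidden layers. Our constructions use only $O(MN)$ features, each a single ReLU, so they are ordinary networks with $h+1$ hidden layers.

Logarithms have base 2, and $f^{(r)}$ is the $r$-fold iterate of $f$. On the nonnegative integers define
$$f_1(j)=\lfloor 3j/2\rfloor+1,\qquad f_{t+1}(j)=f_t^{(j+1)}(j).$$
These functions are increasing and satisfy
$$f_{t+1}(j)\ge f_t(j)\ge\max(j+1,\,3j/2),\qquad f_2(j)\ge(3/2)^j.\tag{1}$$
Put $\lambda_1(x)=x$ and, for $h\ge2$,
$$\lambda_h(x)=\min\{r\ge1: f_{h-1}^{(r)}(0)>\log x\},\qquad \alpha(x)=\min\{h\ge2:\lambda_h(x)\le2\}.$$
Since $f_2(j)=2^{\Theta(j)}$, we have $\lambda_2(x)=\Theta(\log\log x)$ and $\lambda_3(x)=\Theta(\log^*x)$. The function $\alpha$ is a version of the inverse Ackermann function. For example, $f_3(1)=40$, so $\alpha(x)\le4$ for $x<2^{40}$.

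## 3 The Multiscale Ray Neural Network

Rays from nearby pixels carry almost the same information. We first split them into pieces that can be shared, and then implement the pieces with neurons. Throughout this section $X$ has complexity at most $C$, where $1\le C\le N$.

### 3.1 The Multiscale Ray Algorithm

The features are the products of horizontally or vertically adjacent pixels, computed as $ab=[a+b-1]_+$. For $0\le m\le M$ and $0\le n\le N$, let
$$\phi(m,n)=\sum_{n'>n}X_{m,n'}X_{m+1,n'}\bmod 2.$$

**Lemma 1** (ray rule; Villalobos et al., 2020, Section 3.1). A pixel $(m,n)$ off the curve is inside if and only if $\phi(m,n)=1$.

Neighboring values of $\phi$ differ by one feature:
$$\phi(m,n-1)\oplus\phi(m,n)=X_{m,n}X_{m+1,n},\qquad \phi(m-1,n)\oplus\phi(m,n)=X_{m,n}X_{m,n+1}.\tag{2}$$
The first identity follows from the definition. The second holds because an even number of edges of the cycle leave the set $\{(m,n'):n'>n\}$.

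Let $J=\lfloor\log C\rfloor$, and let $\rho_j$ round both coordinates down to multiples of $2^j$. Set $\phi_j=\phi\circ\rho_j$ for $j\le J$ and $\phi_j=0$ for $j>J$. The shared pieces are the arrays
$$\Delta_{j,j'}=\phi_j\oplus\phi_{j'}\qquad(j\le j').$$
They telescope, in the sense that $\Delta_{j,j''}=\Delta_{j,j'}\oplus\Delta_{j',j''}$. They vanish when $j>J$, and $\Delta_{0,j'}=\phi$ when $j'>J$.

**Lemma 2.** Let $j\le J$ and $j<j'$. The array $\Delta_{j,j'}$ is specified by at most $4MN/4^j$ entries. Each entry is the parity of a fixed sum of features whose value is at most $2^{j'+1}$.

*Proof.* The value at a point $v$ depends only on $\rho_j(v)$, which has at most $(M/2^j+1)(N/2^j+1)\le4MN/4^j$ possible values. If $j'\le J$, sum (2) along a shortest grid path from $\rho_j(v)$ to $\rho_{j'}(v)$. If $j'>J$, use the sum defining $\phi(\rho_j(v))$, whose value is at most $C<2^{j'}$. □

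### 3.2 Multiscale Ray Network

The parity of an integer $a\in[0,r]$ equals
$$[a]_++2\sum_{i=1}^{r-1}(-1)^i[a-i]_+.\tag{3}$$
This is a variant of the standard parity module that the Ray Network takes from Shalev-Shwartz et al. (2017). It occupies $r$ neurons of one layer. Later layers can use its value directly, because that value is linear in these neurons.

For $h=1$ we apply (3) to each ray, as the Ray Network does. For $h\ge2$, two branches run side by side in layers $1,\dots,h-1$.

**Coarse branch.** Layer $t$ computes $\Delta_{j,f_t(j)}$ for all $j$ with $h-1\le j\le J$. By Lemma 2, the number of neurons in layer 1 is at most
$$\sum_{j\ge0}4MN\,4^{-j}\,2^{3j/2+2}=O(MN).$$
By telescoping and the definition of $f_{t+1}$, each entry required in layer $t+1$ is the parity of at most $j+1$ entries from layer $t$. The remaining layers of the branch therefore cost at most
$$h\sum_{j\ge h-1}4MN(j+1)4^{-j}=O(MN),$$
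uniformly in $h$.

**Fine branch.** Layer $t$ computes $\Delta_{j,h-1}=\Delta_{j,j+1}\oplus\Delta_{j+1,h-1}$ for $j=h-1-t$. The second term is zero or comes from the preceding layer. By Lemma 2, each entry is thus the parity of an available sum of value at most $2^{j+2}+1$. The branch costs at most $\sum_j4MN4^{-j}(2^{j+2}+1)=O(MN)$ neurons and ends with $\Delta_{0,h-1}$.

**Last hidden layer.** Let $\lambda=\lambda_h(C)$ and $j_i=f_{h-1}^{(i)}(h-1)$. Then $j_\lambda>J$, so
$$\phi=\Delta_{0,h-1}\oplus\Delta_{j_0,j_1}\oplus\dots\oplus\Delta_{j_{\lambda-1},j_\lambda}.$$
All these terms are available, and layer $h$ computes their parity with $\lambda+1$ neurons per pixel. The output $[1-\phi]_+$ equals $S(X)$ by Lemma 1.

### 3.3 Allowing a Few Errors

The parity of $r$ bits can be computed on most inputs with $O(\sqrt r)$ gates, by treating only sums near the mean (see Kane & Williams, 2016). Random signs turn this into a guarantee for every image.

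For every $h\ge1$, layer $h$ computes at each pixel the parity of available bits $u_1,u_2,\dots$, of which at most $r=\lambda_h(C)+1$ are nonzero. Choose uniform signs $\varepsilon_i\in\{\pm1\}$, independently for all bits and pixels. The sum $a=\sum_i\varepsilon_iu_i$ has the required parity. By Hoeffding's inequality, there is an even integer $\tau=O(\sqrt{r/\delta})$ such that
$$\Pr(|a|>\tau)\le2e^{-\tau^2/(2r)}\le2^{-3/\delta}.$$
Apply (3) to $a+\tau$ with $2\tau$ neurons. The result is correct whenever $|a|\le\tau$.

For a fixed image, the events $|a|>\tau$ are independent across pixels. A union bound over sets of pixels shows that more than $\delta MN$ of them occur with probability at most $2^{MN}2^{-3MN}$. There are at most $2^{MN}$ images, so one choice of signs works for all of them. This proves our first theorem.

**Theorem 1.** Let $M\ge N\ge C\ge1$ and $h\ge1$. For $M\times N$ Jordan images of complexity at most $C$, the following networks exist.

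1. A network of depth $h$ and size $O(MN\lambda_h(C))$ that outputs $S(X)$ exactly. At depth $\alpha(C)$ its size is $O(MN)$.
2. For each $\delta\in(0,1)$, a $\delta$-accurate network of depth $h$ and size $O\big(MN\sqrt{\lambda_h(C)/\delta}\big)$.

The implied constants are absolute, the weights lie in $\{0,\pm1,\pm2\}$, and the biases are integers.

Skip connections can be removed by copying units forward with $O(hMN)$ extra neurons. For fixed $h$ this leaves the bounds unchanged.

## 4 A Lower Bound for Every Depth

Fix a network of depth $h$ and size $s$ for $N\times N$ images, with $N\ge64$. The *state* of a hidden neuron is 1 if its pre-activation is positive, and 0 otherwise.

We write $H$ for Shannon entropy. If $R$ is a random subset of a set with at most $q$ elements and $\mathbb E|R|\le\theta q$, where $0<\theta\le1$, then
$$H(R)\le q\min\{\theta\log(e/\theta),\,2\sqrt\theta\}.\tag{4}$$
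This follows from subadditivity, concavity and the usual bounds on binary entropy.

We also use Theorem 2 of Kane (2014): the sign of a polynomial of degree at most $d$ in $L>1$ Boolean variables has average sensitivity at most $\sqrt L(\log L)^{O(d\log d)}2^{O(d^2\log d)}$. We apply it with $d=h+1\ge2$. It gives an absolute constant $\kappa$ such that, for $L\ge4$ and any polynomial $p$ of degree at most $h$, the indicator of $p>0$ changes on at most a fraction
$$\gamma(L)=L^{-1/2}(\log L)^{\kappa h^3}\tag{5}$$
of the edges of $\{0,1\}^L$.

### 4.1 Curves with Switches

Minsky & Papert (1969) used switches to embed parity in geometric problems. We need switches at every scale, with a single Jordan curve for every setting. From now on let
$$J=\lfloor\log N\rfloor-6,\qquad P=4^J>2^{-14}N^2,\qquad w_0=1,\qquad w_j=\lceil2^j/j^2\rceil\quad(j\ge1).$$

**Lemma 3.** There are $P$ pixels, called *probes*, and a Jordan image $X(x)$ for every bit string $x$ of a suitable fixed length, with the following properties.

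1. The bits are divided into *groups*, with $w_j$ groups of *order* $j$ for $0\le j\le J$. A group $g$ of order $j$ has $P_g=P/4^j$ bits. They correspond to the parts of a partition of the probes into sets of size $4^j$.
2. No probe lies on the curve. If $x_g(p)$ is the bit of group $g$ whose part contains the probe $p$, then
$$S(X(x))_p=c_p\oplus\bigoplus_gx_g(p),\tag{6}$$
where $c_p$ does not depend on $x$.
3. Each $3\times3$ window depends on at most one bit.

The construction is in Appendix A. We now regard $x$ as the input of the network. We write $x_g$ for the bits in group $g$ and $x_{-g}$ for the others.

### 4.2 Quiet Groups and Cubes

Let $d_t(z,z')$ be the number of neurons in layers $1,\dots,t$ whose states differ on the inputs $z$ and $z'$.

**Definition 2.** A *$k$-resampling* of a group $g$ is a pair $(z,z')$ distributed as follows. The input $z$ is uniform. A finite-valued *witness* $W$, jointly distributed with $z$, has $H(W)\le2^{-k}P_g$. We set $z'_{-g}=z_{-g}$ and draw $z'_g$ afresh from the conditional law of $z_g$ given $(z_{-g},W)$.

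The group is *$(t,k)$-quiet* if it has a $k$-resampling with $\mathbb E\,d_t(z,z')\le2^{-k}s$.

For any state $\sigma$, conditional independence gives
$$\Pr(\sigma(z)\ne\sigma(z'))=2\,\mathbb E\operatorname{Var}(\sigma(z)\mid z_{-g},W).\tag{7}$$
Adding information to the witness therefore cannot increase $\mathbb E\,d_t$.

**Definition 3.** Let $g_1,\dots,g_L$ be distinct groups of order at least $k$. Let $x$ be a random input and $x'_i$ a random value for group $g_i$. For $y\in\{0,1\}^L$, obtain the *vertex* $x^y$ from $x$ by substituting $x'_i$ for $x_{g_i}$ whenever $y_i=1$. These vertices form a *$(t,k)$-cube* of dimension $L$ if the following hold.

- **(C1)** Each edge in direction $i$ is a $k$-resampling of $g_i$ with $\mathbb E\,d_t\le2^{-k-1}s$. In particular, every vertex is uniform.
- **(C2)** Almost surely, the state of each neuron in layers $1,\dots,t$ depends on at most one coordinate of $y$. This coordinate may vary with the outcome.
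- **(C3)** The differences $\xi_i=x_{g_i}\oplus x'_i$ satisfy $H(\xi_i\mid\xi_{i+1},\dots,\xi_L)\ge(1-2^{-k})P_{g_i}$.

Any $L$ groups of order at least $k$ carry a $(0,k)$-cube, with $x,x'_1,\dots,x'_L$ independent and uniform.

Fix an outcome of a $(t,k)$-cube. By Lemma 3, every feature is affine in $y$. By (C2), so is every state in layers $1,\dots,t$. A neuron's value is its state times its pre-activation, so induction over the layers gives
$$\text{every unit in layer }u\le t\text{ is a polynomial in }y\text{ of degree at most }u+1.\tag{8}$$

Choose an absolute integer $c_0\ge12$ such that $\gamma(2^{4k})\le2^{-k-1}$ whenever $k\ge c_0h^4$. This is possible because the condition reads $\kappa h^3\log(4k)\le k-1$. Call an integer $k$ *admissible* if $k\ge c_0h^4$ and $s\le2^kP$.

The next two lemmas pass from cubes to quiet groups and back, gaining one layer in each round.

**Lemma 4.** Let $t<h$ and let $k$ be admissible. In a $(t,k)$-cube of dimension $2^{4k}$, one of the groups is $(t+1,k)$-quiet.

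*Proof.* By (8), the pre-activations in layer $t+1$ have degree at most $h$. By (5), each state in that layer changes on at most a fraction $2^{-k-1}$ of the edges. On some fixed edge, the expected number of changes in that layer is therefore at most $2^{-k-1}s$. Add the bound (C1) for the earlier layers. □

**Lemma 5.** Let $k$ be admissible. For $1\le i\le L$, let $g_i$ be a $(t,k_i)$-quiet group of order $j_i\ge k_i$, where
$$k_1=k+L+2,\qquad k_{i+1}=8j_i.$$
Then $g_1,\dots,g_L$ carry a $(t,k)$-cube.

*Proof.* We start from a uniform $x$ and double the cube in directions $L,L-1,\dots,1$. Doubling by a conditionally independent copy is familiar from the box argument of Babai et al. (1992) and the copy construction of Zhang & Yeung (1998).

Suppose the cube $K$ on the directions greater than $i$ has been built. We assume inductively that its vertices are uniform, that it satisfies (C2) and (C3), and that each edge in a direction $u>i$ is a $k$-resampling with $\mathbb E\,d_t\le2^{-k_u}s$. This implies (C1), since $k_u\ge k+1$.

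Write $g=g_i$ and $j=j_i$, and note that $j\ge k_i\ge k+L+2$. Form a witness $Z$ from three items.

(a) Both values $x_{g_u},x'_u$ for every $u>i$. Their entropy is at most
$$2\sum_{u>i}P4^{-j_u}\le4P4^{-8j}\le2^{-j}P_g.$$

(b) For each vertex $z$ of $K$, a witness for the quietness of $g$, sampled from its conditional law given the input $z$. Since $z$ is uniform, each such pair has the joint law in Definition 2. The total entropy is at most $2^{L-k_i}P_g\le2^{-k-2}P_g$.

(c) The list $T$ of the neurons in layers $1,\dots,t$ whose state is not constant on $K$, together with their states at all vertices of $K$. By (C2), each listed neuron changes on an edge at $x$. The expected length of the list is thus at most $\sum_{u>i}2^{-k_u}s\le\beta s$, where $\beta=2^{1-8j}$. By (4) and $s\le2^k4^jP_g$,
$$H(T)\le2s\sqrt\beta+2^L\beta s\le2^{L+2-4j}s\le2^{-j}P_g.$$

Together these bounds give $H(Z)\le2^{-k}P_g$. Draw $x'_i$ afresh from the conditional law of $x_g$ given $(x_{-g},Z)$. Let $K'$ be $K$ with $x'_i$ in place of $x_g$.

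The pairs $(K',Z)$ and $(K,Z)$ have the same law. Hence the vertices and edges of $K'$ inherit the inductive properties. Moreover, $T$ is both a function of $K$ and a component of $Z$. The same function of $K'$ therefore equals $T$ almost surely.

This proves (C2) for the doubled cube. A listed neuron has the same table of states on $K$ and $K'$, so it does not depend on $y_i$. An unlisted neuron is constant on each of $K$ and $K'$, so it can depend only on $y_i$.

Next consider a new edge, starting at a vertex $z$ of $K$. Because of item (a), the variables $(z_{-g},Z)$ and $(x_{-g},Z)$ determine each other. The edge is therefore a $k$-resampling with witness $Z$. By item (b) and (7), it has $\mathbb E\,d_t\le2^{-k_i}s$.

Finally, $Z$ determines $\xi_{i+1},\dots,\xi_L$, so
$$H(\xi_i\mid\xi_{i+1},\dots,\xi_L)\ge H(\xi_i\mid x_{-g},Z,x'_i)=H(x_g\mid x_{-g},Z)\ge P_g-H(Z).$$
This gives (C3) and completes the induction. □

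Alternating the two lemmas produces the same functions $f_t$ as the construction in Section 3.

**Lemma 6.** Let $1\le t<h$, let $k$ be admissible, and let $L\ge1$.

1. If $f_t^{(8)}(k)\le J$, some group of order between $k$ and $f_t^{(8)}(k)$ is $(t,k)$-quiet.
2. If $f_t^{(17L)}(k)\le J$, there is a $(t,k)$-cube of dimension $L$ whose groups have order at most $f_t^{(17L)}(k)$.

*Proof.* We use (1) throughout. For $t=1$, consider the order $5k\le f_1^{(8)}(k)$. Since $k\ge12$, it has $w_{5k}\ge2^{4k}$ groups. They carry a $(0,k)$-cube, and Lemma 4 gives part 1.

Assume part 1 for $t$ and all admissible $k$. Use it to choose the groups of Lemma 5 one after another. We have
$$k_1\le f_t^{(3L)}(k),\qquad j_i\le f_t^{(8)}(k_i),\qquad k_{i+1}\le f_t^{(6)}(j_i).$$
Hence $f_t^{(8)}(k_i)\le f_t^{(3L+14i)}(k)\le J$ for $i\le L$. All the choices are possible, and part 2 follows for $t$.

To obtain part 1 for $t+1$, apply part 2 with $L=2^{4k}$ and then Lemma 4. Since $17L\le2^{5k}\le(3/2)^{9k}$, the orders required are at most
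$$f_t^{(17L)}(k)\le f_{t+1}(17L)\le f_{t+1}(f_2(9k))\le f_{t+1}^{(8)}(k).\qquad\square$$

### 4.3 The Last Layer

On a small face of a cube, only the neurons that change state can contribute terms of high degree. We show that these neurons must carry a constant fraction of the information in the segmentation. The proof combines an entropy count with the edge counting of O'Neil (1971) and the parity argument of Minsky & Papert (1969).

**Lemma 7.** Suppose the network is $2^{-3h-23}$-accurate, and let $D=h+1$. Suppose there is an $(h-1,k)$-cube of dimension $L\ge\max(4,D)$ with $k\ge3D+4$. If $D2^D\gamma(L)\le\theta\le1$, then
$$s\,\theta\log(e/\theta)\ge2^{-D-3}P.$$

*Proof.* **Step 1: a face.** By (8) and (5), each state in layer $h$ changes on at most a fraction $\gamma(L)$ of the edges. It is therefore nonconstant on a uniformly chosen $D$-dimensional face with probability at most $\theta$. Fix a face for which the random set $R$ of layer-$h$ neurons with nonconstant state has $\mathbb E|R|\le\theta s$.

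Let $I$ be the set of directions of this face. Let $\ell\in\{0,1\}^P$ be the true labels of the probes at its vertex with $y_I=0$. That vertex is uniform, and the group of order 0 has one bit per probe. By (6), $H(\ell)=P$.

**Step 2: an alternating sum.** Let $o(y)\in\mathbb R^P$ be the output pre-activations at the probes. Put
$$v=\sum_{y\text{ in the face}}(-1)^{\sum_{i\in I}y_i}\,o(y),\qquad b_p=\mathbf 1[v_p>0].$$
On the face, every feature and every hidden neuron outside $R$ has degree at most $h<D$, so its alternating sum vanishes. Thus $v$ lies in the span of the outgoing weight vectors of the neurons in $R$. This subspace is determined by $R$ and has dimension at most $|R|$.

The positivity patterns of a subspace of $\mathbb R^P$ of dimension at most $r$ have VC dimension at most $r$ (Dudley, 1978). By Sauer (1972), their number is at most $\sum_{i\le r}\binom Pi\le\theta^{-r}(1+\theta)^P$. Using (4) and $P\le s$, we get
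$$H(b)\le H(R)+\theta s\log(1/\theta)+\theta P\log e\le2s\theta\log(e/\theta).\tag{9}$$

**Step 3: probes flipped in every direction.** Let $F$ be the set of probes $p$ with $\xi_i(p)=1$ for all $i\in I$. All bits of a group serve equally many probes. The chain rule, subadditivity and (C3) therefore give
$$\frac1P\sum_pH\big((\xi_i(p))_{i\in I}\big)\ge\sum_{i\in I}\frac{H(\xi_i\mid\xi_{i+1},\dots,\xi_L)}{P_{g_i}}\ge D(1-2^{-k}).$$
By Pinsker's and Jensen's inequalities, the average total variation distance of $(\xi_i(p))_{i\in I}$ from uniform is at most $\sqrt{D2^{-k}}\le2^{-D-2}$. Also, each group of the cube has at most $4^{-k}P$ bits. Hence
$$\mathbb E|F|\ge3\cdot2^{-D-2}P,\qquad H(F)\le D4^{-k}P\le2^{-D-2}P.$$

**Step 4: recovering the labels.** For $p\in F$, the true label alternates over the face by (6). Suppose the network labels $p$ correctly at every vertex of the face. Then $v_p>0$ if $\ell_p=1$, and $v_p<0$ if $\ell_p=0$, so $b_p=\ell_p$.

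The set $E=\{p\in F:b_p\ne\ell_p\}$ thus has at most $2^D2^{-3h-23}N^2\le2^{-2D-6}P$ elements. By (4), $H(E)\le2^{-D-2}P$. The triple $(F,E,b)$ determines $\ell$ on $F$, so
$$P=H(\ell)\le H(F)+H(E)+H(b)+P-\mathbb E|F|.$$
It follows that $H(b)\ge2^{-D-2}P$. Comparing with (9) proves the lemma. □

In a small network, Lemma 6 supplies a cube of dimension about $\lambda_h(N)$, and Lemma 7 turns it into a bound on the size. Appendix B gives the choice of parameters, which completes the proof of the following theorem.

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $h\ge1$, $N\ge64$ and $\lambda=\lambda_h(N)$. Every network of depth $h$, with arbitrary real weights, that is $2^{-3h-23}$-accurate on all $N\times N$ Jordan images has size at least
$$\frac{N^2\sqrt\lambda}{(\log4\lambda)^{ch^3}}.$$

**Corollary 1.** Consider all $N\times N$ Jordan images, and let $N\to\infty$.

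1. For fixed $h$ and fixed $0<\delta\le2^{-3h-23}$, the least size of a $\delta$-accurate network of depth $h$ is $N^2\lambda_h(N)^{1/2+o(1)}$.
2. Exact networks of size $O(N^2)$ exist at depth $\alpha(N)$. Exact networks of depth at most $\alpha(N)-3$ have size $\omega(N^2)$.

*Proof.* Part 1 and the existence claim follow from Theorems 1 and 2 with $C=N$.

For the last claim we may take $h=\alpha(N)-3$, since layers may be empty. Then $h\to\infty$. Put $m=f_h(1)$. The inequality $\lambda_{h+2}(N)>2$ gives
$$\log N\ge f_{h+1}(1)=f_h(m)\ge f_{h-1}^{(m+1)}(0),$$
so $\lambda_h(N)>f_h(1)$. By (1), $f_{t+1}(1)\ge(3/2)^{f_t(1)}$ for $t\ge2$, so $f_h(1)$ grows at least like a tower in $h$. The factor multiplying $N^2$ in Theorem 2 therefore tends to infinity. □

The recent preprint OpenAI (2026) improves Kane's estimate to $8d\sqrt L$. Using it in (5) sharpens Theorem 2 to $\Omega_h(N^2\sqrt\lambda/\log\lambda)$ for each fixed $h\ge2$. The theorems above do not depend on that preprint.

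## 5 Conclusion

A feed-forward ReLU network with skip connections can solve insideness with a constant number of neurons per pixel, however complicated the curve. The least depth that permits this lies between $\alpha(N)-2$ and $\alpha(N)$. At each fixed depth $h$, the optimal cost of labeling all but a sufficiently small constant fraction of the pixels is $\lambda_h(N)^{1/2+o(1)}$ neurons per pixel.

Two gaps remain. For exact solutions, we have located the exponent of $\lambda_h(N)$ only between $1/2$ and $1$. Also, if the local feature layer is replaced by an unrestricted hidden layer, our upper and lower bounds are one layer apart.

## A Construction of the Curves in Lemma 3

We first work in the square lattice. A *block of side $a$* is a family of simple lattice paths in $[0,a]^2$ from $(0,0)$ to $(a,a)$, one for each setting of its bits. Arrows below denote straight segments. Two operations produce new blocks.

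**Adding a switch.** Surround a block by the *ring* that bounds $[-1,a+1]^2$. Mark the points
$$A=(-1,-1),\qquad U=(0,-1),\qquad B=(a+1,a+1),\qquad V=(a,a+1).$$
They occur in this cyclic order and cut the ring into four arcs. Join $U$ to $(0,0)$ and $V$ to $(a,a)$. A new bit selects either the arcs $AU$ and $VB$ or the arcs $AV$ and $UB$.

Each choice gives a simple path from $A$ to $B$ through the old path. After translation we have a block of side $a+2$. The edge sets of the two choices differ by exactly the ring.

**Joining four blocks.** Place four blocks of side $a$, with separate bits, at the offsets $(0,0)$, $(a+2,0)$, $(0,a+2)$ and $(a+2,a+2)$. Connect them by the paths
$$(a,a)\to(a+1,a)\to(a+1,0)\to(a+2,0),$$
$$(2a+2,a)\to(2a+2,a+1)\to(0,a+1)\to(0,a+2),$$
$$(a,2a+2)\to(a+1,2a+2)\to(a+1,a+2)\to(a+2,a+2).$$
These paths are disjoint and meet the four squares only at their endpoints. The result is a block of side $2a+2$.

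**The curve.** A block of order 0 is the path $(0,0)\to(1,0)\to(1,1)$ with one switch added. Its probe is the center of the original unit square. A block of order $j$ is obtained by joining four blocks of order $j-1$ and then adding $w_j$ switches. The sides satisfy $a_0=3$ and $a_j=2a_{j-1}+2+2w_j$, so
$$a_j/2^j\le3+\sum_{i\ge1}\big(4\cdot2^{-i}+2/i^2\big)<11.$$

Take a block of order $J$ and side $a=a_J$, and close its path by
$$(a,a)\to(a+1,a)\to(a+1,-1)\to(0,-1)\to(0,0).$$
Dilate the resulting simple cycle by a factor of 4, and set the pixels on it to 1. Each of these pixels has exactly two neighbors of value 1. With a blank border, the image has side $4a+7\le64\cdot2^J\le N$, and we pad it to side $N$. The probes become pixels that never lie on the curve.

**The three properties.** The $i$-th group of order $j$ consists of the $i$-th switch added to each block of order $j$. Each such block contains $4^j$ probes, which gives property 1.

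Changing one bit changes the edge set of the cycle by its ring. The horizontal ray from a probe meets this ring once if the ring surrounds the probe, and zero or two times otherwise. Lemma 1 now gives (6), which is property 2.

A bit affects only pixels on its dilated ring. Distinct rings share no lattice point, so after dilation they are at $\ell_\infty$-distance at least 4. No $3\times3$ window meets two of them, which gives property 3. □

## B Details for the Proof of Theorem 2

If $\sqrt\lambda\le(\log4\lambda)^{ch^3}$, the $N^2$ output neurons already give the bound. Assume the opposite inequality. Then $\lambda>4^{ch^3}$, and we take $c$ large enough for the estimates below. If $s>\lambda P$, the bound follows from $P>2^{-14}N^2$. So assume also that $s\le\lambda P$.

Suppose first that $h\ge2$. Let
$$k=\max(c_0h^4,\lceil\log\lambda\rceil),\qquad L=\lfloor\lambda/20\rfloor.$$
Then $k$ is admissible, $k\ge3(h+1)+4$, and $17L+k\le\lambda-7$. The definition of $\lambda$ gives $f_{h-1}^{(\lambda-1)}(0)\le\lfloor\log N\rfloor$. Each iteration of $f_{h-1}$ adds at least 1, so
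$$f_{h-1}^{(17L)}(k)\le f_{h-1}^{(17L+k)}(0)\le f_{h-1}^{(\lambda-7)}(0)\le\lfloor\log N\rfloor-6=J.$$
Lemma 6 provides an $(h-1,k)$-cube of dimension $L$.

If $h=1$, then $\lambda=N$ and $J\ge10$. The groups of order $J$ carry a $(0,10)$-cube of dimension $L=w_J$.

In both cases $\lambda/(128\log^2\lambda)\le L\le\lambda$, and $L\ge\max(4,h+1)$. By (5), there is an absolute constant $c_1$, independent of $c$, such that
$$(h+1)2^{h+1}\gamma(L)\le\theta:=\lambda^{-1/2}(\log\lambda)^{c_1h^3}.$$
For $c\ge c_1$, our initial assumption gives $\theta\le1$. Lemma 7 now yields
$$s\ge\frac{2^{-h-4}P}{\theta\log(e/\theta)}\ge\frac{2^{-h-18}\,N^2\sqrt\lambda}{(\log\lambda)^{c_1h^3}\log(e\sqrt\lambda)}\ge\frac{N^2\sqrt\lambda}{(\log4\lambda)^{ch^3}},$$
where the last step holds for $c\ge c_1+20$. □
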